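# On the Exact Rate of Convergence in Topsøe's Glivenko-Cantelli Theorem

Claude

*Autonomous unpublished manuscript*

**Summary.** Topsøe's Glivenko-Cantelli theorem concerns the sets in $\mathbb R^N$ whose boundary has a hole of radius $\eta(\delta)$ within distance $\delta$ of each of its points. We find the exact almost sure order of the error for bounded densities satisfying a tail condition, whenever $\eta$ stays away from the identity (on the line we need $\limsup_{\delta\to0}\eta(\delta)/\delta<1/2$). If $\eta(\delta)=o(\delta)$, we obtain an asymptotic equivalent. If moreover $\eta(\delta)/\delta$ is monotone, Topsøe's integral test becomes a formula for the logarithm of the error, with a sharp constant given by a covering problem.

Let $X_1,X_2,\dots$ be independent random points of $\mathbb R^N$ with distribution $P$ and empirical distributions $P_n$. Write $\lambda$ for Lebesgue measure, $S(x,r)$ and $S[x,r]$ for open and closed balls, and $S(D,r)=\{x:d(x,D)<r\}$. Fix a non-decreasing function $\eta$ on $(0,\infty)$ with $0<\eta(\delta)\le\delta$, and put $\varepsilon(\delta)=\eta(\delta)/\delta$. A set $D$ *has holes at scale* $\delta$ if

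$$\forall x\in D\ \ \exists y\in S[x,\delta]:\quad S(y,\eta(\delta))\cap D=\emptyset,$$

and it is *porous* if it has holes at all scales. Let $\mathfrak A_\eta$ be the class of Borel sets with porous boundary, and put

$$G_n=\sup_{A\in\mathfrak A_\eta}|P_n(A)-P(A)|,\qquad I(r)=\int_r^1\delta^{-(N+1)}\eta(\delta)^N\,d\delta .$$

By Theorems 3 and 5 of Topsøe [14], the latter due to Mejlbro, $I(0)=\infty$ implies that $G_n\to0$ a.s. for every $P\ll\lambda$. Up to a truncation of $\eta$ at large scales, this condition is also necessary. The rate of convergence is mentioned in [14] as a problem beyond the methods used there. It raises three questions:

1) What is the order of magnitude of $G_n$?

2) Is $G_n$ asymptotically equivalent to a geometric quantity?

3) How exactly does the rate depend on the integral $I$?

We make two assumptions throughout.

**(A)** $\limsup_{\delta\to0}\varepsilon(\delta)<\min(1,N/2)$, and $\inf_{\delta\ge t}(\delta-\eta(\delta))>0$ for every $t>0$.

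**(B)** $P$ has a density whose suprema $m_Q$ over the unit lattice cubes $Q$ satisfy $\sum_Q m_Q^{1/2}<\infty$.

Condition (A) asks for no regularity of $\eta$. Condition (B) is stronger than absolute continuity. It holds for bounded densities with bounded support and for normal densities.

Put $r_n=n^{-1/N}$ and

$$V_P(r)=\sup_{A\in\mathfrak A_\eta}P(S(\partial A,r)).$$

Theorem 1 shows that $G_n$ a.s. has the exact order $V_P(r_n)$, and that $G_n/V_P(r_n)\to1$ if $\eta(\delta)=o(\delta)$. Theorems 2–4 evaluate this quantity. For instance, if $\eta(\delta)=a\delta(\log 1/\delta)^{-1/N}$ near $0$, so that the integral only just diverges, then $(\log n)^{K_Na^N}G_n$ converges a.s. to a positive finite constant. Here $K_N$ depends only on the dimension, and $K_1=1/\log2$.

Constants $C$ may depend on $N,\eta,P$, and constants $C_N$ depend on $N$ alone. Both may change from line to line. The sign $\asymp$ means that a ratio is bounded above and below by positive constants, and $\sim$ means that it tends to $1$. We need two general lemmas.

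**Lemma 1.** *$G_n$ is measurable, and a.s. $|G_n-\mathbf EG_n|\le(n^{-1}\log n)^{1/2}$ for all large $n$.*

*Proof.* Let $\mathscr K$ be the set of pairs $(F,F')$ of closed sets with union $\mathbb R^N$ and porous intersection. It is compact under closed topological convergence (compare [14], Lemma 4). Indeed, let $(F_k,F_k')\to(F,F')$. A segment from $F_k$ to $F'_k$ meets $F_k\cap F_k'$, so every point of $F\cap F'$ is a limit of points of $F_k\cap F_k'$. Limits of holes of $F_k\cap F'_k$ therefore provide the required holes of $F\cap F'$.

Since $\mathfrak A_\eta$ is closed under complements,

$$G_n=\sup_A\,(P_n(A)-P(A))=\sup_{\mathscr K}\,(P_n(F)+P(F')-1).$$

For the second equality, use $(F,F')=(\bar A,\overline{A^c})$ in one direction and $A=(F')^c\cup(F\cap\{X_1,\dots,X_n\})$ in the other. The last expression in brackets is jointly upper semicontinuous in the sample and $(F,F')$. Hence $G_n$ is an upper semicontinuous function of the sample.

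Changing one $X_i$ changes $G_n$ by at most $1/n$. By McDiarmid's inequality [9], $|G_n-\mathbf EG_n|>t$ has probability at most $2e^{-2nt^2}$. Now apply the Borel-Cantelli lemma. ⌟

**Lemma 2.** *If $\mathscr C$ is a finite class of Borel sets of probability at most $\sigma^2$, then*

$$\mathbf E\max_{B\in\mathscr C}\,(P(B)-P_n(B))\le\sigma\,(2n^{-1}\log|\mathscr C|)^{1/2}.$$

*Proof.* For $t>0$, the inequality $e^{-t}\le1-t+t^2/2$ gives $\mathbf E\,e^{tn(P(B)-P_n(B))}\le e^{nt^2\sigma^2/2}$. By Jensen's inequality the expected maximum is at most $(tn)^{-1}\log|\mathscr C|+t\sigma^2/2$. Minimize over $t$. ⌟

The earlier work closest to ours is the following. Blum (1955, [2]) and Ranga Rao (1962, [11]) proved uniform convergence for lower layers and for convex sets. Billingsley and Topsøe (1967, [1]) characterized uniformity under weak convergence by the condition $V_P(r)\to0$. Topsøe (1970, [14]) also remarked that $G_n\to\sup_AP(\partial A)$ for non-atomic $P$. For convex sets, $N\ge3$ and bounded densities with compact support, Stute (1977, [13]) obtained the rate $n^{-2/(N+1)}$ up to logarithms. Dudley (1982, [5]) gave bounds for large classes in terms of entropy. Cuevas, Fraiman and Pateiro-López (2012, [4]) applied [1] to sets of positive reach. Han (2021, [6]) proved that the expected error has order $n^{-1/(1+b)}$ under matching upper and lower entropy bounds of order $t^{-b}$, $b>1$. Such results need the entropy as an input, and they do not reach the case $\eta(\delta)=o(\delta)$, where $G_n$ decays more slowly than any power of $n$.

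On the geometric side, Martio and Vuorinen [8], Koskela and Rohde [7] and, for porosity tending to zero, Nieminen [10] estimated the size of porous sets. Their estimates leave a constant factor in the exponent undetermined, and the volume estimate in Theorem 2 is of this known type. To our knowledge the rates in Theorems 1, 3 and 4 are new.

## Rates of Convergence for Classes of "Non Diffuse" Sets

Having holes at a given scale is inherited by subsets, translates and closures. A closed porous set is its own boundary, so $V_P(r)$ is the supremum of $P(S(D,r))$ over all porous $D$.

Call a set *porous down to* $\rho$ if it has holes at every scale $\delta$ with $\eta(\delta)>\rho$, and put

$$W_P(\rho)=\sup\{P(E):E\text{ Borel and porous down to }\rho\}.$$

Both $V_P$ and $W_P$ are non-decreasing. The first will bound $G_n$ from above and the second from below, and our first task is to compare them without altering $\eta$. We write $V,W$ when $P$ is uniform on $Q_0=[0,1)^N$. A set is *$t$-separated* if its points have mutual distances at least $t$.

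**Lemma 3.** (i) *$W>0$, $W_P\asymp W$ and $V_P\le CV$.*

(ii) *A $2\rho$-separated set which is porous down to $\rho$ is porous. Hence $W_P(\rho)\le V_P(2\rho)$.*

(iii) *Let $r\le s$. If a periodic Borel set of density $\theta$ has holes at all scales $\delta$ with $r<\eta(\delta)\le s$, then $W_P(r)\ge\theta W_P(s)$.*

(iv) *For porous $D$, a unit cube $Q$, $L\ge1$ and $r\le1$, we have $\lambda(S(D,Lr)\cap S(Q,L))\le C_{N,L}V(r)$.*

*Proof.* (i) A ball of diameter $\inf_{\delta\ge\rho}(\delta-\eta(\delta))$ is porous down to $\rho$, so $W>0$. The upper bounds hold with $C=\sum m_Q$. If $E\subset Q_0$, the average of $P(E+z)$ over $z\in Q-Q_0$ is at least $2^{-N}P(Q)\lambda(E)$. Choosing $Q$ with $P(Q)>0$ gives $W_P\ge W/C$.

(ii) At a scale with $\eta(\delta)\le\rho$, any $y$ with $|y-x|=\eta(\delta)$ is the centre of a hole for $x$. For the inequality, take a maximal $2\rho$-separated subset of $E$.

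(iii) Call the periodic set $E'$, and let $E$ be porous down to $s$. Each $E\cap(E'+z)$ is porous down to $r$, and the average of its probability over a period is $\theta P(E)$.

(iv) Take a maximal $2r$-separated subset of $D\cap S(Q,2L)$. The balls of radius $(L+2)r$ about its points cover the set in question. The balls of radius $r$ are disjoint and lie in $S(D,r)\cap S(Q,2L+1)$. ⌟

For $0<c<1$ put

$$q=\frac{1-c}2,\qquad\alpha(c)=\frac{\log(1-c)}{\log q}.$$

Then $\alpha(c)<1$, we have $\alpha(c)<1/2$ exactly when $c<1/2$, and $\alpha(c)\sim c/\log2$ as $c\to0$.

**Lemma 4.** *If $\varepsilon(\delta)\le c$ whenever $\eta(\delta)\le s$, then*

$$W_P(r)\ge\frac{(1-c)^2}{1+c}\Big(\frac rs\Big)^{\alpha(c)}W_P(s)\qquad(0<r\le s).$$

*Proof.* Let $T_0\subset\mathbb R$ be a periodic union of closed intervals of length $2qs/c$, separated by gaps of length $2s$. Obtain $T_{j+1}$ by removing the open middle fraction $c$ of each interval of $T_j$. All gaps of $T_j$ have length at least $2sq^j$, and each point of $T_{j+1}$ is within $(1-c)sq^{j+1}/c$ of one of them.

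Consequently, if $sq^{j+1}\le\rho\le sq^j$, each point of $T_{j+1}$ is within $(1-c)\rho/c+\rho=\rho/c$ of the centre of an open interval of radius $\rho$ missing $T_j$. For $\rho=\eta(\delta)$ we have $\rho/c\le\delta$.

Let $k$ be the least integer with $sq^k<r$. Then Lemma 3(iii) applies to $T_k\times\mathbb R^{N-1}$. Its density is $(1-c)^{k+1}/(1+c)$, and $(1-c)^{k-1}=q^{(k-1)\alpha(c)}\ge(r/s)^{\alpha(c)}$. ⌟

By (A), the lemma applies for small $s$ with some $c<\min(1,N/2)$. As $W>0$, there is therefore an $\alpha<\min(1,N/2)$ with

$$W(s)\le C(s/r)^\alpha\,W(r)\qquad(0<r\le s\le1).\tag{1}$$

If $\eta(\delta)=o(\delta)$, we may let $c\to0$ as $s\to0$. In that case

$$W_P(Lr)\sim W_P(r)\quad\text{as }r\to0,\text{ for every }L>0.\tag{2}$$

The next lemma shows that a neighbourhood of a porous set recovers its large holes when a small part of it is removed.

**Lemma 5.** *For $0<2r\le\rho\le1$,*

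$$V_P(r)\le W_P(\rho)+C\,\frac r\rho\,V(\rho).\tag{3}$$

*Consequently $V_P\asymp W_P\asymp V\asymp W$ on $(0,1]$. If $\eta(\delta)=o(\delta)$, then $V_P(r)\sim W_P(r)$ as $r\to0$.*

*Proof.* Let $D$ be porous, and put

$$U=\{u:d(u,D)\ge\rho\},\qquad E=S(D,r)\setminus S(U,\rho+r).$$

We claim that $E$ is porous down to $\rho$. Let $x'\in E$ and $\eta(\delta)>\rho$. Choose $x\in D$ with $|x'-x|<r$, and a hole $S(y,\eta(\delta))$ of $D$ with $|y-x|\le\delta$. This hole is a union of balls of radius $\rho$, so it lies in $S(U,\rho)$. Its translate by $x'-x$ lies in $S(U,\rho+r)$ and hence misses $E$. This proves the claim.

Next we estimate the measure of $S(D,r)\setminus E$ in a unit cube $Q$. Each point $x$ of this set satisfies $|d(x,U)-\rho|<r$. Take a grid of cubes of diameter $\rho/8$, and let $R$ be one containing a point of $U$ nearest to $x$. Then $x$ lies in the shell

$$Z_R=\{z:|d(z,U\cap R)-\rho|<r\}.$$

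Moreover $R\subset S(D,3\rho)\cap S(Q,3)$. By Lemma 3(iv), at most $C_N\rho^{-N}V(\rho)$ cubes $R$ occur.

Fix $u_0\in U\cap R$. The points of $Z_R$ have distance between $\rho/2$ and $2\rho$ from $u_0$. For a unit vector $e$, $u\in R$ and $t\ge\rho/2$,

$$\frac d{dt}\,|u_0+te-u|\ge\frac{t-\rho/8}{t+\rho/8}\ge\frac12 .$$

So $d(u_0+te,U\cap R)$ increases at rate at least $1/2$, and each ray from $u_0$ meets $Z_R$ in length at most $4r$. Hence $\lambda(Z_R)\le C_Nr\rho^{N-1}$. Summing over $R$, multiplying by $m_Q$ and summing over $Q$, we obtain (3).

Put $h=V/W$. For $L\ge2$ and $Lr\le1$, (1) and (3) give

$$h(r)\le CL^\alpha+CL^{\alpha-1}h(Lr).$$

Fix $L$ with $CL^{\alpha-1}\le1/2$. As $h$ is bounded on $[1/L,1]$, iteration shows that it is bounded on $(0,1]$. Conversely $V_P(r)\ge W_P(r/2)\ge W(r)/C$. With Lemma 3(i), this shows that the four functions are comparable.

Finally, we now have $W_P(r/2)\le V_P(r)\le(1+C/L)W_P(Lr)$ for all $L\ge2$ and $r\le1/L$, with $C$ independent of $L$. The last assertion follows from (2). ⌟

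We can now answer the first two questions.

**Theorem 1.** *Assume* (A) *and* (B).

(i) *There is a constant $C$ such that a.s., for all large $n$,*

$$C^{-1}V(n^{-1/N})\le G_n\le C\,V(n^{-1/N}).$$

(ii) *If $\eta(\delta)=o(\delta)$ as $\delta\to0$, then a.s.*

$$G_n\sim\sup_{A\in\mathfrak A_\eta}P\big(S(\partial A,n^{-1/N})\big).$$

*Proof.* Let $E$ be a Borel set porous down to $\rho$. Let $F$ consist of those sample points in $E$ which have distance at least $2\rho$ from all the other sample points. By Lemma 3(ii), $F\in\mathfrak A_\eta$, and $P(F)=0$. The density is bounded, so $\mathbf EP_n(F)\ge(1-Cn\rho^N)P(E)$. Thus

$$\mathbf EG_n\ge(1-Cn\rho^N)\,W_P(\rho).\tag{4}$$

In the other direction we show that, for $r=2^{-k}$,

$$\mathbf EG_n\le V_P(2\sqrt N\,r)+C(nr^N)^{-1/2}\,V(r).\tag{5}$$

By taking complements, it suffices to bound $P(A)-P_n(A)$ for $A\in\mathfrak A_\eta$. Call a half-open dyadic cube *mixed* if it meets both $A$ and $A^c$. Such a cube meets $\partial A$. By Lemma 3(iv), a unit lattice cube $Q$ contains at most $CM_j$ mixed cubes of side $2^{-j}$, where $M_j=2^{jN}V(2^{-j})$.

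Let $B_{Q,0}$ be $Q$ if $Q\subset A$, and empty otherwise. For $j\ge1$, let $B_{Q,j}$ be the union of the dyadic cubes of side $2^{-j}$ contained in $Q\cap A$ whose parent is mixed. The sets $B_{Q,j}$ with $j\le k$ are disjoint. The rest of $A$ lies in mixed cubes of side $r$, and so has probability at most $V_P(2\sqrt N r)$. By Lemma 5, (1) holds for $V$ too, and hence

$$P(B_{Q,j})\le Cm_QV(2^{-j}).$$

To specify $B_{Q,j}$, record whether $Q$ is inside $A$, outside $A$ or mixed. Then record the same for the children of the mixed cubes, generation by generation and in a fixed order. This gives a word in three letters of length at most $1+C\sum_{i<j}M_i$, which is at most $CM_j$ by (1). So, as $A$ varies, $B_{Q,j}$ takes at most $e^{CM_j}$ values, the empty set among them. By Lemma 2,

$$\mathbf E\max_A\,\big(P(B_{Q,j})-P_n(B_{Q,j})\big)\le C\,m_Q^{1/2}\,n^{-1/2}\,2^{jN/2}\,V(2^{-j}).$$

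Sum over $Q$ using (B), and over $j\le k$ using (1) and $\alpha<N/2$. This proves (5).

Now take $\rho=r_n/L$ in (4) and $Lr_n\le r<2Lr_n$ in (5). For a fixed large $L$, Lemma 5 and (1) give $\mathbf EG_n\asymp V(r_n)$. If $\eta(\delta)=o(\delta)$, then Lemma 5 and (2) place all limit points of $\mathbf EG_n/V_P(r_n)$ in $[1-CL^{-N},\,1+CL^{-N/2}]$. Letting $L\to\infty$ gives $\mathbf EG_n\sim V_P(r_n)$.

Since $V(r_n)\ge n^{-\alpha/N}/C$ and $\alpha/N<1/2$, Lemma 1 yields $G_n\sim\mathbf EG_n$ a.s. ⌟

What remains is the geometric problem of evaluating $V$. We begin with bounds that need no further assumption.

**Theorem 2.** *Assume* (A) *and* (B). *Then*

$$C^{-1}e^{-CI(r)}\le V(r)\le Ce^{-I(r)/C}\qquad(0<r\le1).$$

*Bounds of the same form, with $r=n^{-1/N}$, hold a.s. for $G_n$ when $n$ is large.*

*Proof.* Fix $s=2^{-j_0}<\eta(1)$. For $\rho\le s$ put $\zeta(\rho)=\inf\{\delta:\eta(\delta)>\rho\}\ge\rho$ and $g(\rho)=(\rho/\zeta(\rho))^N$. By Fubini's theorem,

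$$\int_r^sg(\rho)\frac{d\rho}\rho=\int_r^\infty\big(\min(\eta(\delta),s)^N-r^N\big)_+\frac{d\delta}{\delta^{N+1}}=I(r)+O(1).$$

On $[2^{-j-1},2^{-j}]$ we have $2^{-N}g(2^{-j})\le g\le2^Ng(2^{-j-1})$. Hence

$$I(2^{-k})/C-C\le\sum_{j_0\le j\le k}g(2^{-j})\le CI(2^{-k})+C.\tag{6}$$

For the upper bound it suffices to consider porous sets $D\subset S(Q_0,1)$. Put $\delta=2\zeta(\rho)$, so that $\eta(\delta)>\rho$, and take a maximal $4\delta$-separated subset $\{x_i\}$ of $D$. The balls $S(x_i,5\delta)$ cover $S(D,\rho)$. On the segment from $x_i$ to the centre of its hole at scale $\delta$ there is a point $y_i$ with $d(y_i,D)=3\rho/4$. The balls $S(y_i,\rho/4)$ are disjoint and lie in $S(D,\rho)\setminus S(D,\rho/2)$. Therefore

$$\lambda(S(D,\rho/2))\le(1-40^{-N}g(\rho))\,\lambda(S(D,\rho)).$$

For the lower bound, remove from $\mathbb R^N$ the balls of radius $2\rho$ centred on $N^{-1/2}\zeta(\rho)\mathbb Z^N$. The remaining set has holes at all scales with $\rho<\eta(\delta)\le2\rho$, because these satisfy $\delta\ge\zeta(\rho)$. By Lemma 3(iii) and (1),

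$$W(\rho)/W(2\rho)\ge\max(1-C_Ng(\rho),\,1/C)\ge e^{-C'g(\rho)}.$$

Multiply these estimates over $\rho=2^{-j}$, and use (6), Lemma 5 and Theorem 1. ⌟

*Remark.* The divergence test of [14] follows for arbitrary $\eta$, since $\eta/3$ satisfies (A) and defines a larger class. If $I(0)=\infty$, we get $V(r)\to0$. Hence $V_P(r)\to0$ for every $P\ll\lambda$, and $G_n\to0$ a.s. by [1].

For linear $\eta$ the rate is a pure power, with no logarithmic correction.

**Theorem 3.** *Let $\eta(\delta)=c\delta$ with $0<c<\min(1,N/2)$. There is a number $\gamma_N(c)\in(0,\alpha(c)]$ such that $V(r)\asymp r^{\gamma_N(c)}$ on $(0,1]$. For every $P$ satisfying* (B) *we have a.s., for large $n$,*

$$G_n\asymp n^{-\gamma_N(c)/N}.$$

*On the line, $\gamma_1(c)=\alpha(c)$.*

*Proof.* Porosity is now invariant under dilations. Let $r,s\le1$ and let $D$ be porous. By Lemma 3(iv), the set $S(D,rs)\cap Q_0$ is covered by cubes of side $r$ with total volume at most $CV(r)$. It fills at most the fraction $V(s)$ of each. So $V(rs)\le CV(r)V(s)$.

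If $E\subset Q_0$ is porous down to $s$ and $L=1+2/c$, then $r(E+L\mathbb Z^N)$ has holes at all scales with $rs<c\delta\le r$. Lemma 3(iii) gives $W(rs)\ge L^{-N}W(r)W(s)$.

By Lemma 5, $t\mapsto\log V(e^{-t})$ is thus additive up to a bounded error. By Fekete's lemma it equals $-\gamma t+O(1)$ for some $\gamma$. Theorem 2 gives $\gamma>0$, Lemma 4 gives $\gamma\le\alpha(c)$, and Theorem 1 gives the order of $G_n$.

Now let $N=1$, and put $\beta=1-\alpha(c)$, so that $2q^\beta=1$. Let $D$ be a finite $r$-separated porous set with diameter $\ell>0$ and largest gap $w$ between consecutive points. Some $x\in D$ has distance at least $(\ell-w)/2$ from both extreme points. A hole of radius $\rho>w/2$ lies outside the convex hull of $D$, so $(\ell-w)/2+\rho\le\rho/c$. Letting $\rho\downarrow w/2$ gives $w\ge c\ell$.

This gap splits $D$ into parts whose diameters satisfy $\ell_1+\ell_2\le2q\ell$. By concavity, $\ell_1^\beta+\ell_2^\beta\le\ell^\beta$. Induction on $|D|$ now gives

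$$|D|\le\frac{2}{1-(2q)^\beta}\Big(\frac\ell r\Big)^\beta;$$

when a part is a single point, use $\ell_i\le2q\ell$ and $\ell\ge r$. Applying this to a maximal $r$-separated subset of a porous set in $[-1,2]$, we get $V(r)\le Cr^{\alpha(c)}$. ⌟

*Remark.* The threshold $\min(1,N/2)$ in (A) cannot be raised. This needs an argument only for $N=1$. There the estimate $V(r)\le Cr^{\alpha(c)}$ just proved holds for all $c<1$. For $c>1/2$ it gives $V(1/n)=o(n^{-1/2})$, so Theorem 1(i) fails by the central limit theorem.

We finally determine the constant in the exponent of Theorem 2. Let $v$ be the volume of the unit ball. A finite family of points $y_i\in\mathbb R^N$ with *marks* $\delta_i>0$ is a *nested cover of depth $k$* if

$$Q_0\subset\bigcup_{i:\ \delta_i\ge\delta}S[y_i,\delta]\qquad\text{for every }\delta\in[2^{-k},1].$$

Its *cost* is $\sum v\delta_i^N$. Let $\Phi_k$ be the infimum of these costs, and define

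$$K_N=\lim_{k\to\infty}\frac{\Phi_k}{k\log2},\qquad I^*(r)=\int_r^1\varepsilon(\delta)^{N+1/4}\,\frac{d\delta}\delta .$$

The limit exists by Lemma 6 below.

**Theorem 4.** *Assume* (A) *and* (B), *and let $\eta(\delta)/\delta$ be non-decreasing on some interval $(0,\delta_0]$.*

(i) *Almost surely,*

$$\big|\log G_n+K_NI(n^{-1/N})\big|\le C_NI^*(n^{-1/N})+O(1).$$

*In particular, $\log G_n\sim-K_NI(n^{-1/N})$ if $\eta(\delta)=o(\delta)$ and $I(0)=\infty$.*

(ii) *If $I^*(0)<\infty$, there is a constant $\Gamma=\Gamma(P,\eta)\in(0,\infty)$ such that a.s.*

$$G_n\sim\Gamma\exp\Big(-K_N\int_{n^{-1/N}}^1\delta^{-(N+1)}\eta(\delta)^N\,d\delta\Big).$$

Here are some consequences. Comparison of (i) with Theorem 3 gives

$$\gamma_N(c)=K_Nc^N+O(c^{N+1/4}).$$

In particular $K_1=1/\log2$, the constant found by de Bruijn and Erdős [3] for the largest gaps of a sequence on the circle. We have no closed form for $K_N$ when $N\ge2$.

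If $\eta(\delta)=a\delta(\log1/\delta)^{-1/N}$ near $0$, then $I^*(0)<\infty$ and $I(r)-a^N\log\log(1/r)$ is constant for small $r$. Thus (ii) gives the limit announced at the beginning. On the line it reads $G_n\sim\Gamma'(\log n)^{-a/\log2}$.

The proof of Theorem 4 rests on two lemmas. We write $\kappa=K_N\log2$. A *weak cover* is defined like a nested cover, except that for each $\delta$ only the points of $Q_0$ at distance more than $2\delta$ from $\partial Q_0$ need be covered.

**Lemma 6.** *The limit $K_N$ exists, $N\le K_N<\infty$, and $|\Phi_k-\kappa k|\le C_N$. A weak cover of depth $k$ costs at least $\Phi_k-C_N$.*

*Proof.* For $0\le j\le k$, add to a weak cover a $2^{-j-1}$-net of $\{x\in Q_0:d(x,\partial Q_0)\le2^{1-j}\}$ with at most $C_N2^{j(N-1)}$ points, all marked $2^{-j}$. The result is a nested cover, and the added cost is at most $C_N\sum2^{-j}$. This proves the last assertion.

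Combining a cover of depth $k$ with scaled covers of depth $l$ in all dyadic subcubes of side $2^{-k}$ gives $\Phi_{k+l}\le\Phi_k+\Phi_l$.

Conversely, take a nested cover of depth $k+l$ with cost at most $\Phi_{k+l}+1$ and, as we may, with marks at most $1$. For $u=2^{-j}$, $0\le j\le k$, let $\nu_u$ be the number of marks in $[u,2u)$. Lower these marks to $u/2$, and add a $u/2$-net of $Q_0$ with at most $C_Nu^{-N}$ points marked $2u$. This gives another nested cover. Comparing costs, we get $v\nu_uu^N(1-2^{-N})\le C_N+1$. So the original cover has at most $C_N2^{kN}$ marks that are at least $2^{-k}$.

The points with these marks form a nested cover of depth $k$, and so cost at least $\Phi_k$. After their marks are lowered to $2^{-k}$, they cost at most $C_N$. With marks so lowered, the points of the whole family in any dyadic subcube of side $2^{-k}$ form a scaled weak cover of depth $l$. Summing over the subcubes, we see that the points with original marks below $2^{-k}$ cost at least $\Phi_l-C_N$.

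Hence $\Phi_{k+l}\ge\Phi_k+\Phi_l-C_N$, and Fekete's lemma gives both the limit and the bounded error. Finally, the cost of a nested cover of depth $k$ is

$$\int_0^\infty Nv\delta^{N}\,\#\{i:\delta_i\ge\delta\}\,\frac{d\delta}\delta\ge Nk\log2.\qquad\lrcorner$$

A nested cover tells us where to put holes. The next lemma shows that small holes cannot be placed appreciably more cheaply.

**Lemma 7.** *There is a $c_*>0$, depending only on $N$, with the following property. Let $0<c\le c_*$ and $1\le k\le c^{-1/3}$. Suppose that $D$ has holes of radius $c\delta$ at every scale $\delta\in[2^{-k},1]$. Then the dyadic cubes of side $2^{-k}$ in $Q_0$ which miss $D$ have total volume at least*

$$c^N\big(\kappa k-C_N\log(1/c)\big).$$

*Proof.* Put $\tau=c^{1/3}$ and $m=k-\lceil2\log_2(1/c)\rceil$. We may assume that $m\ge2$, since otherwise the bound is negative for large $C_N$. For those $j\ge0$ with $t_j=(1+\tau)^{-j}\ge2^{-m}$, put

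$$U_j=\{y:d(y,D\cup Q_0^c)\ge ct_j\}.$$

Choose $Y_0\subset Y_1\subset\cdots$ such that $Y_j$ is a maximal $\tau t_j$-separated subset of $U_j$. If $y$ first appears in $Y_j$, put

$$t(y)=t_j,\qquad H_y=S\big(y,(1-\tau)ct(y)\big).$$

For small $c_*$ we have $\sqrt N2^{-k}\le\sqrt Nc^22^{-m}\le\tau ct(y)$. So every cube of side $2^{-k}$ meeting $H_y$ lies in $Q_0\setminus D$, and it suffices to estimate $\lambda(\bigcup H_y)$.

We first show that the points $y$, marked $(1+\tau)^3t(y)$, form a weak cover of depth $m-1$. Given $\delta\in[2^{1-m},1]$, choose $j$ with $(1+\tau)^2t_j\le\delta<(1+\tau)^3t_j$. This $j$ is admissible when $(1+\tau)^3\le2$. Let $x\in Q_0$ have distance more than $2\delta$ from $\partial Q_0$. Either $x\in U_j$, or $x$ is within $ct_j$ of a point of $D$, whose hole at scale $t_j$ then has its centre in $U_j$. In both cases

$$d(x,Y_j)\le(1+c+\tau)t_j\le\delta,$$

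and all points of $Y_j$ have marks above $\delta$. Lemma 6 now gives

$$\sum_y\lambda(H_y)\ge(1-C_N\tau)\,c^N\big(\kappa k-C_N\log(1/c)\big).\tag{7}$$

It remains to control overlaps. Fix $y$ and a dyadic number $u\in[2^{-m},1]$. Consider the points $z\ne y$ with

$$t(z)\le t(y),\qquad u\le t(z)<2u,\qquad H_z\cap H_y\ne\emptyset.$$

Together with $y$ they form a $\tau u$-separated subset of $S(y,2ct(y))$. If there are any, then $\tau u\le2ct(y)$, and their number is at most $C_N\big(ct(y)/(\tau u)\big)^N$. Their balls $H_z$ thus have total volume at most $C_N(c/\tau)^N\lambda(H_y)\le C_N\tau^2\lambda(H_y)$.

There are at most $k\le1/\tau$ values of $u$. Bonferroni's inequality therefore gives $\lambda(\bigcup H_y)\ge(1-C_N\tau)\sum\lambda(H_y)$. Combine this with (7) and $\tau k\le1$. ⌟

*Proof of* (i), *Theorem 4.* By Theorem 1 it suffices to prove

$$|\log V(r)+K_NI(r)|\le C_NI^*(r)+O(1).\tag{8}$$

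We may take $c_*$ as small as we please, depending on $N$. If $\varepsilon(0+)\ge c_*$, then (8) follows from $r/C\le V(r)\le1$ and $I(r)\le\log(1/r)$.

Otherwise choose a negative power $b_0<\delta_0$ of $2$ with $\varepsilon(b_0)\le c_*$, and define

$$c_i=\varepsilon(b_i),\qquad k_i=\lfloor c_i^{-1/3}\rfloor,\qquad b_{i+1}=2^{-k_i}b_i,$$

$$\Delta_i=I(b_{i+1})-I(b_i),\qquad e_i=k_ic_i^{N+1/4}+k_i(c_i^N-c_{i+1}^N).$$

On $[b_{i+1},b_i]$ we have $c_{i+1}\le\varepsilon\le c_i$. Hence

$$\kappa k_ic_{i+1}^N\le K_N\Delta_i\le\kappa k_ic_i^N,\qquad\Delta_i\le c_i^{2/3}.\tag{9}$$

For $p\ge1$,

$$\sum_ik_i(c_i^p-c_{i+1}^p)\le\int_0^1pu^{p-4/3}\,du<\infty.$$

Taking $p=N$ and $p=N+1/4$, we obtain

$$\sum_{i<l}e_i\le C_NI^*(b_l)+C_N.\tag{10}$$

Let $D$ be porous. Apply Lemma 7, rescaled, in each dyadic cube of side $b_i$, with $c=c_{i+1}$ and $k=k_i$. Its error term satisfies

$$c_{i+1}^N\log(1/c_{i+1})\le C_Nc_i^{N-1/12}\le C_Ne_i.$$

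By (9), the subcubes of side $b_{i+1}$ meeting $D$ therefore fill at most the fraction $\exp(-K_N\Delta_i+C_Ne_i)$ of that cube. The set $S(D,b_l)$ is covered by the dyadic cubes of side $b_l$ meeting $D$ and their neighbours. Hence

$$V(b_l)\le C\exp\Big(-K_NI(b_l)+C_N\sum_{i<l}e_i\Big).\tag{11}$$

For the opposite bound, take a nested cover $(y_j,\delta_j)$ of depth $k_i$ with cost at most $\kappa k_i+C_N$. Remove from $\mathbb R^N$ the balls $S(y_j,c_i\delta_j)$ and their integer translates, and dilate by $b_i$. The resulting periodic set has holes at all scales in $[b_{i+1},b_i]$. These include all scales with $\eta(b_{i+1})<\eta(\delta)\le\eta(b_i)$, because $\eta$ increases strictly on $(0,\delta_0]$.

The density of this set is at least $1-x$, where $x=c_i^N(\kappa k_i+C_N)$. For small $c_*$ we have $x\le1/2$, so $1-x\ge e^{-x-x^2}$. Also $x\le K_N\Delta_i+C_Ne_i$ and $x^2\le C_Nk_ic_i^{2N-1/3}\le C_Ne_i$. Lemma 3(iii) gives

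$$W_P(\eta(b_{i+1}))\ge\exp(-K_N\Delta_i-C_Ne_i)\,W_P(\eta(b_i)).\tag{12}$$

Since $W_P(\eta(b_l))\le W_P(b_l)\le CV(b_l)$, the estimates (10)–(12) prove (8) for $r=b_l$. The increments of $I$ and $I^*$ over $[b_{l+1},b_l]$ are at most $1$, so monotonicity extends (8) to all small $r$. ⌟

*Proof of* (ii), *Theorem 4.* Now $\varepsilon(0+)=0$, and $\sum e_i<\infty$ by (10). Put

$$u_l=\log W_P(\eta(b_l))+K_NI(b_l).$$

The sequence $u_l+C_N\sum_{i<l}e_i$ is non-decreasing by (12) and bounded above by (11). So $u_l$ has a finite limit, which we call $\log\Gamma$.

We claim that $W_P(\eta(b))\sim W_P(b)$ as $b\to0$. Fix $0<\tau<1$, and let $b$ be so small that $\eta(b)<\tau b$. Every scale with $\eta(b)<\eta(\delta)\le\tau b$ exceeds $b$. The complement of the slabs $\{x:|x_1-2jb|<\tau b\}$, $j\in\mathbb Z$, therefore has holes at all these scales, and its density is $1-\tau$. By Lemma 3(iii) and (2),

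$$W_P(b)\ge W_P(\eta(b))\ge(1-\tau)W_P(\tau b)\sim(1-\tau)W_P(b).$$

As $\tau$ is arbitrary, the claim follows.

Thus $W_P(b_l)e^{K_NI(b_l)}\to\Gamma$. Since $\Delta_l\to0$ by (9), monotonicity gives $W_P(r)e^{K_NI(r)}\to\Gamma$ as $r\to0$. Finally, $G_n\sim V_P(r_n)\sim W_P(r_n)$ a.s. by Theorem 1(ii) and Lemma 5. ⌟

*Acknowledgements.* The classes $\mathfrak A_\eta$, and the use of finite subsets of the sample for lower bounds, come from [14]. The removal of holes scale by scale in Theorem 2 follows Mejlbro's argument given there. The proof of (5) is a form of Dudley's chaining. The number $1-\alpha(c)$ in Theorem 3 is, in another parametrization, the known largest dimension of a porous subset of the line; compare Salli [12].
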